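\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lnk}{{\mathcal L}_{n,k}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\KM}{\mathrm{KM}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Sh}{\mathrm{Sh}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{Clustering Unseparated Data with Semidefinite Programming:\\
an Asymptotic Integrality Gap of $\pi/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

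\begin{document}
\maketitle

\begin{abstract}
We determine how much the semidefinite programming (SDP) relaxation of
Max $k$-Cut loses on data that is not separated. We use squared
Euclidean weights, measure a partition by the weight inside its
clusters, and let the number of samples go to infinity first. For every
almost everywhere continuous density on $\reals^d$ with exponential
decay, we show that as $k\to\infty$ the integrality gap is confined to
an interval that depends only on $d$. This interval shrinks to
$\pi/e\approx1.156$ as $d\to\infty$. For Gaussian data with bounded
condition number and $\log k$ proportional to $d$, we find the exact
asymptotic value of the relaxation. It is given by a water-filling
formula, which also gives the value of the Peng--Wei relaxation of
$k$-means. We also show that for all $d$ and $k$, and every density with
finite variance and entropy, the Peng--Wei value is at least $e/\pi$
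times the Shannon lower bound. This constant is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Semidefinite programming (SDP) relaxations serve two purposes in
clustering. Their solutions can be rounded to partitions, and their
values can certify that a partition is nearly optimal. The guarantees
obtained in either way are limited by the \emph{integrality gap}, the
ratio between the cost of the best partition and the value of the
relaxation.

Much of the theory concerns planted clusters that are far enough apart
to be recovered (see, e.g., \citealp{Awasthi,Mixon,ChenYang}).
\citet{FKP} stress that clustering remains useful when no ground truth
can be recovered, for example in coding. They cluster such data with the
Max $k$-Cut relaxation of \citet{Frieze}, round by fixed point
iteration, and obtain good results in experiments. This raises a basic
question about their approach. How faithful is the relaxation when the
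data is not separated at all?

In this paper we answer this question for large samples, many clusters
and high dimension, and the answer does not depend on the distribution.
Consider any almost everywhere continuous density on $\reals^d$ with
exponential decay, such as a finite mixture of Gaussians with arbitrary
overlap. Use squared Euclidean weights and let the cost of a partition
be the weight it leaves uncut. We let the number of samples, and then
the number of clusters, go to infinity. Theorem~\ref{thm:main} shows
that the integrality gap is eventually within $\epsilon_d$ of
$$\pi/e=1.1557\ldots,$$
where $\epsilon_d$ depends only on $d$ and tends to $0$ as $d\to\infty$.
So in this regime the relaxation certifies about $86.5\%$ of the optimal
cost, and no rounding method can close the remaining gap. The upper
bound is explicit in each dimension. In the plane it is less than
$1.583$.

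For Gaussian data we also describe how the gap develops as $k$ grows.
Suppose $d\to\infty$, the condition number of the covariance is bounded,
and $\log k$ is proportional to $d$. The optimal cost is then given by
the reverse water-filling formula of rate-distortion theory.
Theorem~\ref{thm:gauss} shows that the relaxation has a water-filling
formula of its own, and that the $k$-means relaxation of \citet{Peng}
has the same asymptotic value. Table~\ref{tab:gap} illustrates the
isotropic case.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$h$ & $(\log k)/d=R(h)$ & best partition, $e^{-2R(h)}$ & relaxation, $D(h)$ & gap\\
\hline
4 & 0.003 & 0.994 & 0.963 & 1.032\\
3 & 0.017 & 0.966 & 0.901 & 1.072\\
2 & 0.090 & 0.835 & 0.739 & 1.130\\
1 & 0.380 & 0.468 & 0.405 & 1.155\\
\hline
\end{tabular}
\caption{Limiting cost per coordinate for standard Gaussian data. The
functions $R$ and $D$ of the parameter $h$ are defined in
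Section~\ref{sec:gaussian}. The gap tends to $\pi/e$ as $h\to0$.}
\label{tab:gap}
\end{table}

Both results rest on an entropy inequality that involves no limits. For
the Peng--Wei relaxation it says that the value is at least $e/\pi$
times the Shannon lower bound, for all $d$ and $k$ and every density
with finite variance and entropy (Theorem~\ref{thm:entropy}). Our
results concern the values of the relaxations. We do not bound the
number of samples needed to reach the limit, and we do not analyze a
particular rounding method.

The closest work on clustering is that of \citet{Clum}. They show the
Peng--Wei value is nearly sharp for a mixture of $k$ spherical
Gaussians, with no separation assumption, when $k$ is much smaller than
$d$. We study the opposite regime, where the clusters subdivide the
distribution.

The closest work in technique concerns linear programming bounds for
packings and codes. \citet{OpenAI} found the exponent of the
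Cohn--Elkies bound for sphere packing by a harmonic measure argument on
a strip, and the constant $\pi/e$ has the same origin as that exponent.
The same work improves the bounds for spherical codes using a hierarchy
with interlacing parameters. \citet{Salmon1,Salmon2} determined the
exact exponents of the Delsarte programs for spherical codes and designs
in terms of elliptic integrals. Our function $R$ is the exponent that
appears there, and we claim no novelty for the isotropic curve itself.
\citet{AG} derived bounds for binary codes from quantum channels and the
pretty good measurement, and our construction uses a Gaussian version of
this idea. Those problems are posed on homogeneous spaces. A data
distribution has no symmetry in general, and our lower bound needs none.
It differentiates an interpolation inequality at an endpoint, as
\citet{Hirschman} did for the entropic uncertainty principle.

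In Section~\ref{sec:clustering} we define the clustering problems and
their relaxations, and in Section~\ref{sec:sdp} we pass from samples to
distributions. In Section~\ref{sec:entropy} we prove the entropy
inequality. In Section~\ref{sec:gaussian} we refine it for Gaussian
data, and in Section~\ref{sec:construction} we construct solutions that
match the refined bound. Finally, in Section~\ref{sec:gap} we compare
with partitions and determine the integrality gap.

\section{Clustering objectives}
\label{sec:clustering}

Let $x_1,\ldots,x_n\in\reals^d$ be distinct points, let
$M_{i,j}=\|x_i-x_j\|^2$, and let $k\ge2$. Consider a partition
$(A_1,\ldots,A_k)$ of the indices, with empty sets allowed. Let
$m_r=|A_r|/n$ and let $v_r$ be the mean squared distance from the points
of $A_r$ to their centroid. The Max $k$-Cut problem is equivalent to
minimizing the normalized uncut weight,
\begin{equation}
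\label{eqn:cut}
\frac{k}{2n^2}\sum_{r=1}^k\;\sum_{i,j\in A_r}M_{i,j}
=k\sum_{r=1}^k m_r^2v_r.
\end{equation}
We measure the gap with this cost because the weight of the cut is not
informative for large $k$. A random partition already cuts a $1-1/k$
fraction of the total weight in expectation. The $k$-means cost is
$\sum_r m_rv_r$, which agrees with (\ref{eqn:cut}) on balanced
partitions.

The $k$-way elliptope $\Lnk$ is the set of positive semidefinite
$n\times n$ matrices with unit diagonal and entries at least $-1/(k-1)$.
In our normalization the relaxation of \citet{Frieze} is
\begin{equation}
\label{eqn:fj}
\min_{X\in\Lnk}\ \frac1{2n^2}\sum_{i,j}\bigl(1+(k-1)X_{i,j}\bigr)M_{i,j}.
\end{equation}
The $k$-means relaxation of \citet{Peng} minimizes
$\frac1{2n}\sum_{i,j}Z_{i,j}M_{i,j}$ over positive semidefinite matrices
$Z$ with non-negative entries, unit row sums and trace at most $k$. When
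$n\ge k$, requiring the trace to equal $k$ gives the same value, because
we can mix $Z$ with the identity.

\section{SDP relaxations for a distribution}
\label{sec:sdp}

Let $\mu$ be a probability measure on $\reals^d$ with finite second
moment. By a \emph{kernel} we mean a \emph{non-negative} function
$K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a Borel map from
$\reals^d$ to a separable real Hilbert space. Its cost is
$$\cost(K)=\frac12\iint K(x,y)\,\|x-y\|^2\,d\mu(x)\,d\mu(y).$$

\begin{definition}
A kernel is a \emph{$k$-cut kernel} if $K(x,x)\le k$ for all $x$ and
there is a vector $\nu$ with $\|\nu\|\le1$ and
$\langle\phi(x),\nu\rangle=1$ for all $x$. It is a \emph{$k$-partition
kernel} if $\phi(x)=\sqrt k\,p(x)$ with $p(x)$ a probability vector in
$\reals^k$. It is a \emph{$k$-means kernel} if $\int K(x,x)\,d\mu\le k$
and $\int K(x,y)\,d\mu(y)=1$ for $\mu$-almost every $x$.
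\end{definition}

Let $\SDP_k(\mu)$, $\OPT_k(\mu)$ and $\PW_k(\mu)$ be the infima of the
cost over these three classes, in this order. Let $\KM_k(\mu)$ be the
infimum of $\int\min_r\|x-c_r\|^2d\mu$ over $c_1,\ldots,c_k\in\reals^d$.
A $k$-partition kernel is a $k$-cut kernel with
$\nu=(1,\ldots,1)/\sqrt k$. Note that for a $k$-cut kernel and a Borel
set $E$,
\begin{equation}
\label{eqn:mass}
\iint_{E\times E}K\,d\mu\,d\mu=\Bigl\|\int_E\phi\,d\mu\Bigr\|^2
\ge\Bigl\langle\int_E\phi\,d\mu,\nu\Bigr\rangle^2=\mu(E)^2.
\end{equation}

The next proposition shows that these quantities describe large samples.

\begin{proposition}
\label{prop:sample}
Suppose $\mu$ has a density and $x_1,x_2,\ldots$ are independent samples
from $\mu$. Fix $k$ and let $n\to\infty$. Almost surely the minimum of
(\ref{eqn:cut}), the value of (\ref{eqn:fj}), the optimal $k$-means cost
and the Peng--Wei value converge to $\OPT_k(\mu)$, $\SDP_k(\mu)$,
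$\KM_k(\mu)$ and $\PW_k(\mu)$ respectively.
\end{proposition}
\begin{proof}
The four finite values equal the corresponding values for the empirical
measure $\mu_n$. Indeed, if $X\in\Lnk$ is the Gram matrix of $(y_i)$
then $\phi(x_i)=(1,\sqrt{k-1}\,y_i)$ defines a $k$-cut kernel on the
sample. Conversely, for a $k$-cut kernel the matrix $(K-1)/(k-1)$ is
positive semidefinite, and we can raise its diagonal to $1$ at no cost.
For a $k$-partition kernel, assigning each $x_i$ independently according
to $p(x_i)$ gives a partition with the same expected cost. For $k$-means
kernels take $K=nZ$.

Now let $(X,X')$ be a coupling of two measures with
$\E\|X-X'\|^2=\delta^2$, and let $(Y,Y')$ be an independent copy. Given
a kernel for the first measure, $\phi'(x')=\E[\phi(X)\mid X'=x']$
defines a kernel of the same class for the second, with cost
$\frac12\E[K(X,Y)\|X'-Y'\|^2]$. Since $\E[K(X,Y)\mid X,X']\le k$,
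Minkowski's inequality gives
$$\cost(K')^{1/2}\le\cost(K)^{1/2}+\sqrt{2k}\,\delta.$$
Similarly $\KM_k^{1/2}$ changes by at most $\delta$. So all four values
are continuous in the quadratic Wasserstein distance, and in this
distance $\mu_n\to\mu$ almost surely.
\end{proof}

\section{An entropy bound}
\label{sec:entropy}

The main result of this section bounds the cost of a kernel in terms of
entropy. The proof uses an analytic function on the strip
$0\le\re z\le1$. Non-negativity of the kernel bounds the function on one
edge of the strip, and positive semidefiniteness bounds it on the other.

We need the following standard fact. Suppose $F$ is bounded and analytic
in the open strip, and extends continuously to the boundary outside a
discrete set. Then for $0<s<1$,
\begin{equation}
\label{eqn:poisson}
\log|F(s)|\le\frac{\sin\pi s}{2}\int_\reals\left(
\frac{\log|F(it)|}{\cosh\pi t-\cos\pi s}+
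\frac{\log|F(1+it)|}{\cosh\pi t+\cos\pi s}\right)dt.
\end{equation}
This is the bound of $\log|F|$ by its Poisson integral
\citep[Chapter 17]{Rudin}, moved from the disk to the strip. We also use
the probability density
$$\omega(t)=\frac{\pi}{2(\cosh\pi t+1)}=\frac\pi4\sech^2\frac{\pi t}2,
\qquad\text{with}\qquad
\int_\reals e^{i\xi t}\omega(t)\,dt=\frac{\xi}{\sinh\xi}.$$

Call a meromorphic function $P$ on $\mathbb C$ \emph{admissible} if it
is real on the real axis, $P(0)=0$, it has no poles with $0\le\re z<1$,
and its real part is non-negative on the strip and zero on both edges
(away from poles). The basic example is $\tan(\pi z/2)$, since
\begin{equation}
\label{eqn:tan}
\re\tan\frac{\pi(s+it)}2=\frac{\sin\pi s}{\cosh\pi t+\cos\pi s}.
\end{equation}

\begin{lemma}
\label{lem:strip}
Let $\mu$ have density $\rho$, and let $K$ be a kernel with
$\iint K\,d\mu\,d\mu=1$ and $\int K(x,x)\,d\mu\le\kappa$. Let $(X,Y)$
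have law $K(x,y)\,d\mu(x)\,d\mu(y)$, and suppose $\|X\|^2$ and
$\log\rho(X)$ are integrable. For $1\le j\le d$ let $P_j$ and $Q_j$ be
admissible, and suppose the integral
$$I_j=\int_\reals\log|P_j(1+it)-Q_j(1+it)|\,\omega(t)\,dt$$
converges absolutely. Then
$$\frac12\sum_{j=1}^d\Bigl(P_j'(0)\,\E(X_j-Y_j)^2+Q_j'(0)\,\E(X_j+Y_j)^2\Bigr)
\ge-\E\log\rho(X)-\log\kappa+\frac12\sum_{j=1}^d(I_j-\log2\pi).$$
\end{lemma}
\begin{proof}
First suppose $\phi$ vanishes outside
$E_N=\{x:\|x\|\le N,\ 1/N\le\rho(x)\le N\}$. Let
$$F(z)=\E\Bigl[(\rho(X)\rho(Y))^{-z/2}
\exp\Bigl(-\frac12\sum_j\bigl(P_j(z)(X_j-Y_j)^2+Q_j(z)(X_j+Y_j)^2\bigr)\Bigr)\Bigr].$$
This function is analytic away from the poles of the $P_j$ and $Q_j$,
and it is bounded on the strip. We have $F(0)=1$ and $|F(it)|\le1$.

For $z=1+it$ write $P_j(z)-Q_j(z)=i\tau_j$ with $\tau_j$ real. Let
$\phi_l$ be the coordinates of $\phi$ in an orthonormal basis. Expanding
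the squares gives
$$F(1+it)=\sum_l\iint f_l(x)f_l(y)\,e^{i\sum_j\tau_jx_jy_j}\,dx\,dy,$$
where $f_l$ is $\phi_l\sqrt\rho$ times a function of modulus one. We
have $\sum_l\|f_l\|_2^2\le\kappa$. Plancherel's theorem and the
Cauchy--Schwarz inequality therefore give
$$|F(1+it)|\le\kappa\prod_j(2\pi/|\tau_j|)^{1/2}.$$

Insert the two bounds in (\ref{eqn:poisson}), divide by $s$ and let
$s\to0$. The weight on the right edge tends to $\omega$, and it is at
most $2\omega$ for $s\le1/2$. By dominated convergence,
$$F'(0)\le\log\kappa-\frac12\sum_j(I_j-\log2\pi).$$
Since $X$ and $Y$ have the same law, $F'(0)$ is $-\E\log\rho(X)$ minus
the left side of the claimed inequality. This proves the first case.

In general let $M_N$ be the probability that $X$ and $Y$ both lie in
$E_N$, so $M_N\to1$. Apply the first case to
$\phi\,1_{E_N}/\sqrt{M_N}$ and $\kappa/M_N$, and let $N\to\infty$.
\end{proof}

Take $P_j(z)=c\tan(\pi z/2)$ with $c>0$, and $Q_j=0$. Then
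$|P_j(1+it)|=c\,|\coth(\pi t/2)|$, and the substitution
$v=\tanh(\pi t/2)$ gives $I_j=\log c-\int_0^1\log v\,dv=\log c+1$. With
$L=-\E\log\rho(X)-\log\kappa$ the lemma becomes
$$\frac{\pi c}2\cost(K)\ge L+\frac d2\log\frac{ec}{2\pi}.$$
Choosing $c=2\pi e^{-2L/d}$ we see that, under the hypotheses of
Lemma~\ref{lem:strip},
\begin{equation}
\label{eqn:entropy}
\cost(K)\ge\frac d{2\pi^2}\,\kappa^{-2/d}\exp\Bigl(-\frac2d\,\E\log\rho(X)\Bigr).
\end{equation}

Let $H(\mu)=-\int\rho\log\rho$. The Shannon lower bound
\citep[Chapter 10]{Cover} states that $\KM_k(\mu)$ is at least
$\frac d{2\pi e}e^{2H(\mu)/d}k^{-2/d}$. The relaxation always certifies
a fixed fraction of this bound.

\begin{theorem}
\label{thm:entropy}
Let $\mu$ have finite second moment and a density $\rho$ with
$\int\rho\,|\log\rho|<\infty$. For every $d$ and $k$,
$$\PW_k(\mu)\ge\frac e\pi\cdot\frac d{2\pi e}\,e^{2H(\mu)/d}\,k^{-2/d}.$$
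\end{theorem}
\begin{proof}
For a $k$-means kernel $X$ has law $\mu$. Apply (\ref{eqn:entropy}) with
$\kappa=k$.
\end{proof}

\section{A water-filling bound for Gaussian data}
\label{sec:gaussian}

For Gaussian data there is a better choice of $P_j$ and $Q_j$. Let
$g(t)=t\coth t-\log(2\sinh t)$. This is the entropy of the geometric
distribution with ratio $e^{-2t}$, and $g'(t)=-t/\sinh^2t$. For $h>0$
define
$$a(h)=\sum_{m=1,3,5,\ldots}\frac{mh}{\sinh mh},\qquad
b(h)=\sum_{m=2,4,6,\ldots}\frac{mh}{\sinh mh},$$
$$D(h)=1-\frac{b(h)}{a(h)},\qquad R(h)=\sum_{m\ge1}(-1)^{m-1}g(mh).$$
Let $q=e^{-2h}$ and
$$\psi=\prod_{m\ge1}\frac{1-q^{2m}}{1-q^{2m-1}}=\sum_{m\ge0}q^{m(m+1)/2},$$
where the second equality is Gauss's identity. We have
$g(mh)=-\log(1-q^m)+2mh\,q^m/(1-q^m)$ and
$b=4h\sum_{m\ge1}mq^m/(1-q^{2m})$. Expanding the fractions as geometric
series and exchanging the order of summation gives
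\begin{equation}
\label{eqn:lambert}
R=\log\psi+\frac h2\sum_{l\ge1}\sech^2lh,\qquad
b=\sum_{l\ge1}\frac h{\sinh^2((2l-1)h)}.
\end{equation}

\begin{proposition}
\label{prop:curve}
The functions $a$ and $R$ decrease continuously and strictly from
$\infty$ to $0$. The function $D$ is continuous with $0<D<1$. As
$h\to0$ we have $D(h)e^{2R(h)}\to e/\pi$.
\end{proposition}
\begin{proof}
The function $t/\sinh t$ decreases strictly from $1$ to $0$ and decays
exponentially. So $a$ is decreasing, $0<b<a$, and
$hR'(h)=-\sum_m(-1)^{m-1}(mh/\sinh mh)^2<0$. Continuity and the limits
as $h\to\infty$ follow from the exponential decay.

As $h\to0$, comparing sums with integrals gives
$a\sim\frac1{2h}\int_0^\infty\frac{t\,dt}{\sinh t}=\frac{\pi^2}{8h}$ and
$a-b\to-\frac12\int_0^\infty(t/\sinh t)'\,dt=\frac12$. In the same way
$\psi^2\sim\pi/(4h)$ and $h\sum_l\sech^2lh\to1$. Therefore
$D\sim4h/\pi^2$ and $e^{2R}\sim e\pi/(4h)$.
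\end{proof}

The lower bound and the matching construction both come from the
elliptic function
\begin{equation}
\label{eqn:S}
S(\theta)=\sinh\theta\,\prod_{l\ge1}
\frac{\coth^2\theta-\coth^2(2lh)}{\coth^2\theta-\coth^2((2l-1)h)}.
\end{equation}
It is odd and $S'(0)=1$. With $\zeta=e^{2\theta}$ we have
$$\sinh^2\theta\,(\coth^2\theta-\coth^2mh)
=1-\frac{\sinh^2\theta}{\sinh^2mh}
=\frac{(1-q^m\zeta)(1-q^m/\zeta)}{(1-q^m)^2},$$
and therefore
\begin{equation}
\label{eqn:product}
S(\theta)=\frac{e^\theta}{2\psi^2}\prod_{l\ge1}
\frac{(1-q^{2l}\zeta)(1-q^{2l-2}/\zeta)}{(1-q^{2l-1}\zeta)(1-q^{2l-1}/\zeta)}.
\end{equation}
This form shows that $S(\theta+i\pi)=-S(\theta)$ and
$S(\theta+2h)=S(\theta)$. The poles are simple and lie at
$h+2h\mathbb Z+i\pi\mathbb Z$. At each real pole the residue is $-r$,
where $r=1/(4\sqrt q\,\psi^4)$.

\begin{proposition}
\label{prop:PQ}
For each $h>0$ there are admissible functions $P$ and $Q$ with
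$$P'(0)-Q'(0)=a,\qquad P'(0)+Q'(0)=b+\tfrac12,\qquad
\int_\reals\log|P(1+it)-Q(1+it)|\,\omega(t)\,dt=2R,$$
where the integral converges absolutely. Moreover $2r=h/a$.
\end{proposition}
\begin{proof}
Let $T=\pi/h$ and
$$P(z)=\frac T4\sum_{l\in2\mathbb Z}\tan\frac{\pi(z-ilT)}2,\qquad
Q(z)=\frac T4\sum_{l\in2\mathbb Z+1}\tan\frac{\pi(z-ilT)}2.$$
The tangents tend to $\mp i$ exponentially fast as $l\to\pm\infty$, so
the sums converge when we pair $l$ with $-l$. Both functions are odd,
have period $2$, and are admissible by (\ref{eqn:tan}). Poisson
summation gives
$$P'(0)\pm Q'(0)=\frac T2\sum_{l\in\mathbb Z}(\pm1)^l\omega(lT)
=\frac12\sum_m\frac{mh}{\sinh mh}.$$
Here $m$ runs over all even integers for the plus sign, with the term
$m=0$ equal to $1$, and over all odd integers for the minus sign. This
proves the first two identities.

Shifting the index shows $P(z+iT)=Q(z)+iT/4$ and $Q(z+iT)=P(z)+iT/4$.
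So $P-Q$ changes sign under $z\mapsto z+iT$. Its poles are simple, they
lie at $1+2\mathbb Z+iT\mathbb Z$, and the residue at $1$ is $-1/(2h)$.
The function $S(hz)/(2r)$ has the same properties. The difference is
entire, doubly periodic and odd, and so
$$P(z)-Q(z)=S(hz)/(2r).$$
Differentiating at $0$ gives $a=h/(2r)$.

Finally, (\ref{eqn:product}) gives, with $\xi=e^{2iht}$,
$$|P(1+it)-Q(1+it)|=\frac{\psi^2}{|1-\xi|}
\prod_{l\ge1}\frac{|1-q^{2l-1}\xi|^2}{|1-q^{2l}\xi|^2}.$$
The logarithm of this function is periodic and locally square
integrable. Since $1-2q^m+2q^{2m}-\cdots=\tanh mh$, its Fourier series
is
$$2\log\psi+\sum_{m\ge1}\frac{\tanh mh}m\cos2mht.$$
Because $\omega$ decays exponentially we can integrate against $\omega$
term by term. The result is $2\log\psi+h\sum_m\sech^2mh$, which equals
$2R$ by (\ref{eqn:lambert}).
\end{proof}

\begin{definition}
\label{def:water}
Let $\Sigma$ be positive definite with eigenvalues
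$\sigma_1^2,\ldots,\sigma_d^2$, and let $k\ge2$. Define $\lambda>0$ and
$h_1,\ldots,h_d>0$ by
$$a(h_j)=\sigma_j^2/\lambda,\qquad\sum_{j=1}^dR(h_j)=\log k.$$
The \emph{semidefinite water-filling value} is
$\Delta_k(\Sigma)=\sum_{j=1}^d\sigma_j^2D(h_j)$.
\end{definition}

These equations have a unique solution by Proposition~\ref{prop:curve}.
When we study the relaxations for $N(0,\Sigma)$ we use coordinates in
which the measure is the standard Gaussian $\gamma$ and the squared
distance is $\sum_j\sigma_j^2(x_j-y_j)^2$.

\begin{theorem}
\label{thm:lower}
For every $d$, every positive definite $\Sigma$ and every $k\ge2$,
$$\PW_k(N(0,\Sigma))\ge\Delta_k(\Sigma).$$
\end{theorem}
\begin{proof}
Consider any $K$ and $\kappa$ that satisfy the hypotheses of
Lemma~\ref{lem:strip} with $\mu=\gamma$. Let $P_j$ and $Q_j$ be given by
Proposition~\ref{prop:PQ} with $h=h_j$. Since
$-\log\rho(x)=\frac d2\log2\pi+\frac12\|x\|^2$, the lemma gives
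$$\sum_j\bigl(b(h_j)\,\E X_j^2-a(h_j)\,\E X_jY_j\bigr)\ge\log k-\log\kappa.$$
Add $\sum_j(a(h_j)-b(h_j))\,\E X_j^2$ to both sides and multiply by
$\lambda$. We obtain
\begin{equation}
\label{eqn:gausslower}
\cost(K)\ge\sum_j\sigma_j^2D(h_j)\,\E X_j^2+\lambda\log(k/\kappa).
\end{equation}
For a $k$-means kernel $\E X_j^2=1$ and we can take $\kappa=k$.
\end{proof}

\section{Kernels that meet the bound}
\label{sec:construction}

A partition kernel is an inner product of non-negative vectors. In this
section we replace the vectors by positive semidefinite operators, whose
inner products are also non-negative. In quantum terms we encode $x$ in
a displaced Gaussian state, apply the pretty good measurement, and
restrict to typical subspaces as in \citet{Holevo} and \citet{SW}. The
proof does not rely on this interpretation.

\subsection{Gaussian operators}

Let $V$ be a symmetric $m\times m$ matrix with eigenvalues greater than
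$1$, and let $\rho_V$ be the density of $N(0,V)$. Let $\Gamma_V$ be the
integral operator on the real space $L^2(\reals^m)$ given by
$$\Gamma_V(\xi,\eta)=\rho_V\Bigl(\frac{\xi+\eta}2\Bigr)e^{-\|\xi-\eta\|^2/8}.$$
Suppose $m=1$ and $V=w^2$ with $w=\coth t$. Mehler's formula states that
$$\Gamma_{w^2}(\xi,\eta)=\sum_{n\ge0}(1-p)p^nf_n(\xi)f_n(\eta),\qquad p=e^{-2t},$$
where the $f_n$ are the orthonormal Hermite functions, scaled so that
$f_0^2$ is the density of $N(0,w)$. They satisfy
\begin{equation}
\label{eqn:ladder}
f_n'=\frac{\sqrt n\,f_{n-1}-\sqrt{n+1}\,f_{n+1}}{2\sqrt w}.
\end{equation}
For general $V$, a rotation turns $\Gamma_V$ into a tensor product of
such operators. So $\Gamma_V$ is positive with trace $1$. If $V$ has
eigenvalues $\coth^2t_l$, then the eigenvalues of $\Gamma_V$ form a
product of geometric distributions with total entropy $\sum_lg(t_l)$.

For $u\in\reals^m$ and a standard normal scalar $x$, convolution of
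Gaussians gives
\begin{equation}
\label{eqn:average}
\E\,\Gamma_V(\xi-xu,\eta-xu)=\Gamma_{V+uu^T}(\xi,\eta).
\end{equation}
We choose $V$ and $u$ from the zeros and poles of $S$.

\begin{proposition}
\label{prop:modes}
Let $h>0$ and $m\ge1$. Let $W$ be diagonal with entries $w_l^2$, where
$w_l=\coth((2l-1)h)$ for $1\le l\le m$. There is a vector
$u\in\reals^m$ such that $V=W-uu^T$ has eigenvalues $\coth^2(2lh)$,
$1\le l\le m$, and
$$\sum_{l=1}^m\frac{u_l^2}{w_l\sqrt{w_l^2-1}}\ge1-D(h)-o(1).$$
The error tends to $0$ as $m\to\infty$, uniformly for $h$ in a compact
subset of $(0,\infty)$.
\end{proposition}
\begin{proof}
Let $v_l=\coth2lh$. Since $w_1>v_1>w_2>\cdots>w_m>v_m$, the rational
function below has positive residues, and we can define $u$ by
$$\prod_{l=1}^m\frac{y-v_l^2}{y-w_l^2}=1+\sum_{l=1}^m\frac{u_l^2}{y-w_l^2}.$$
The right side equals $\det(y-V)/\det(y-W)$, so $V$ has the stated
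eigenvalues.

Put $y=\coth^2\theta$ and multiply by $\sinh\theta$. This gives the
$m$-th partial product of (\ref{eqn:S}). Its residue at
$\theta_l=(2l-1)h$ is $-u_l^2\sinh^4\theta_l/(2\cosh\theta_l)$. For
fixed $l$ this residue tends to $-r$ as $m\to\infty$, locally uniformly
in $h$. Therefore
$$\frac{u_l^2}{w_l\sqrt{w_l^2-1}}=\frac{u_l^2\sinh^2\theta_l}{\cosh\theta_l}
\longrightarrow\frac{2r}{\sinh^2\theta_l}=\frac h{a\sinh^2\theta_l}.$$
All terms are positive. By (\ref{eqn:lambert}) the limits form a series
that converges locally uniformly to $b/a=1-D$.
\end{proof}

\subsection{From operators to kernels}

\begin{theorem}
\label{thm:construct}
Fix $\epsilon>0$ and a compact set $J\subset(0,\infty)$. For all
sufficiently large $d$ and all $h_1,\ldots,h_d\in J$ there is a kernel
$K$ such that, for every $x$ and every $j$,
$$\int K(x,y)\,d\gamma(y)=1,\qquad
K(x,x)\le\exp\Bigl(\epsilon d+\sum_{i=1}^dR(h_i)\Bigr),$$
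$$\frac12\iint K(x,y)(x_j-y_j)^2\,d\gamma\,d\gamma\le D(h_j)+\epsilon.$$
\end{theorem}
\begin{proof}
Fix $m$ so that the error in Proposition~\ref{prop:modes} is at most
$\epsilon/3$ on $J$. Fix $0<\delta<1$ with $2\delta<\epsilon$ and
$\sqrt{3\delta}<\epsilon/3$. Below $o(1)$ refers to $d\to\infty$ and is
uniform in $j$ and in $h_1,\ldots,h_d$.

Let $V_j$, $W_j$ and $u_j$ be given by Proposition~\ref{prop:modes} with
$h=h_j$. Let $A_x$ be the tensor product over $j$ of the operators
$\Gamma_{V_j}(\xi-x_ju_j,\eta-x_ju_j)$. By (\ref{eqn:average}),
$$A=\int A_x\,d\gamma(x)=\Gamma_{W_1}\otimes\cdots\otimes\Gamma_{W_d}.$$
The operator $A$ is diagonal in a product Hermite basis indexed by
$n\in\mathbb N^{d\times m}$. Its eigenvalues $p(n)$ form a product of
geometric distributions. Let $H_1$ be their entropy. The eigenvalues of
$A_x$ do not depend on $x$, and we let $H_0$ be their entropy. Since $g$
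is decreasing,
$$H_1-H_0=\sum_j\sum_{l=1}^{2m}(-1)^{l-1}g(lh_j)\le\sum_jR(h_j).$$

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least
$e^{-H_1-\delta d}$, and let $B=A^{-1/4}\Pi$. These operators have
finite rank. Obtain $A'_x$ from $A_x$ by replacing every eigenvalue
greater than $e^{-H_0+\delta d}$ with $0$, and let
$A'=\int A'_x\,d\gamma$. Under either eigenvalue distribution, the
logarithm of the eigenvalue is a sum of $md$ independent terms with
bounded variance. By Chebyshev's inequality $\tr(A\Pi)=1-o(1)$ and
$\tr A'=1-o(1)$.

Using the Hilbert--Schmidt inner product, define the kernels
$$L(x,y)=\langle BA_xB,BA_yB\rangle,\qquad
L'(x,y)=\langle BA'_xB,BA'_yB\rangle.$$
Since $0\preccurlyeq A'_x\preccurlyeq A_x$ we have $0\le L'\le L$. We
also have
\begin{equation}
\label{eqn:rows}
\int L(x,y)\,d\gamma(y)=\tr(A_x\Pi)\le1,\qquad
L'(x,x)\le\|B\|_{\rm op}^4\tr(A_x'^{\,2})\le e^{H_1-H_0+2\delta d}.
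\end{equation}
The total mass $\iint L'\,d\gamma\,d\gamma=\|BA'B\|^2$ is $1-o(1)$.
Indeed $\|A^{1/2}\|=1$, and so
$$\|BA'B\|\ge\langle BA'B,A^{1/2}\rangle=\tr(A'\Pi)
\ge\tr A'-\tr(A(1-\Pi))=1-o(1).$$

Now fix $j$. We have $\iint L\,x_jy_j\,d\gamma\,d\gamma=\|BCB\|^2$,
where $C=\int x_jA_x\,d\gamma$. Gaussian integration by parts gives
$C=A\partial-\partial A$, where $\partial$ is the derivative along $u_j$
in the $j$-th block of variables. Write $u_{jl}$, $w_{jl}$ and $p_{jl}$
for the parameters of the $l$-th variable in this block, and let $n^+$
be $n$ with $n_{jl}$ increased by one. By (\ref{eqn:ladder}) the only
non-zero entries of $C$ are in positions $(n,n^+)$ and $(n^+,n)$ for
some $l$. Their absolute value is
$$p(n)(1-p_{jl})\,|u_{jl}|\,\frac{\sqrt{n_{jl}+1}}{2\sqrt{w_{jl}}}.$$
Let $\mathcal T$ be the set of indices kept by $\Pi$, and note that
$n^+\in\mathcal T$ implies $n\in\mathcal T$. Using
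$p(n^+)=p_{jl}\,p(n)$ and $(1-p_{jl})/\sqrt{p_{jl}}=2/\sqrt{w_{jl}^2-1}$
we find
$$\|BCB\|^2=\sum_{l=1}^m\frac{u_{jl}^2}{w_{jl}\sqrt{w_{jl}^2-1}}
\sum_{n:\ n^+\in\mathcal T}(1-p_{jl})(n_{jl}+1)\,p(n).$$
The weights $(1-p_{jl})(n_{jl}+1)p(n)$ form a product probability
distribution that differs from $p$ in one factor. Under this
distribution $-\log p(n^+)$ has mean $H_1+O(1)$ and variance $O(d)$. So
each inner sum is $1-o(1)$. Together with (\ref{eqn:rows}) and
$L'\le L$ this gives
$$\frac12\iint L'\,(x_j-y_j)^2\,d\gamma\,d\gamma
\le1-\|BCB\|^2\le D(h_j)+\epsilon/3+o(1).$$

It remains to make the row sums equal to $1$. Let
$s(x)=1-(1-\delta)\int L'(x,y)\,d\gamma(y)$. Then $\delta\le s\le1$ and
$\bar s=\int s\,d\gamma=\delta+o(1)$. The kernel
$$K(x,y)=(1-\delta)L'(x,y)+s(x)s(y)/\bar s$$
has unit row sums. The second term adds at most $1/\delta$ to the
diagonal. It adds at most $\int s\,x_j^2\,d\gamma\le\sqrt{3\bar s}$ to
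the cost in coordinate $j$. Both bounds in the theorem now hold for
large $d$.
\end{proof}

If the diagonal of this kernel is at most $k$ then it is a $k$-means
kernel. It is then also a $k$-cut kernel, with $\nu=\int\phi\,d\gamma$.

\section{The integrality gap}
\label{sec:gap}

\subsection{Gaussian data}

The classical reverse water-filling value is
$$\Sh_k(\Sigma)=\sum_j\min(\tau,\sigma_j^2),\qquad\text{where}\qquad
\sum_j\max\Bigl(0,\frac12\log\frac{\sigma_j^2}\tau\Bigr)=\log k.$$
It is the minimum of $\sum_j\sigma_j^2e^{-2R_j}$ over $R_j\ge0$ with
$\sum_jR_j=\log k$. We use two facts from rate-distortion theory
\citep[Chapter 10]{Cover}. The first is that
$\KM_k(N(0,\Sigma))\ge\Sh_k(\Sigma)$. The second is that
$\KM_k(N(0,I_d))/d\to e^{-2R_0}$ when $d\to\infty$ and
$(\log k)/d\to R_0$.

\begin{theorem}
\label{thm:gauss}
Fix $C>1$. Let $\mu=N(0,\Sigma)$, and suppose $(\log k)/d$ and all
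eigenvalues of $\Sigma$ lie in $[1/C,C]$. As $d\to\infty$, uniformly in
$k$ and $\Sigma$,
\begin{itemize}
\item[(a)] $\SDP_k(\mu)$ and $\PW_k(\mu)$ both equal
$(1+o(1))\,\Delta_k(\Sigma)$;
\item[(b)] $\OPT_k(\mu)$ and $\KM_k(\mu)$ both equal
$(1+o(1))\,\Sh_k(\Sigma)$.
\end{itemize}
\end{theorem}
\begin{proof}
In Definition~\ref{def:water} the numbers $a(h_j)$ are within a factor
$C^2$ of each other, and the average of the $R(h_j)$ is in $[1/C,C]$. So
$\lambda$ and the $h_j$ lie in a compact subset of $(0,\infty)$ that
depends only on $C$. The same holds for $\tau$. In particular
$\Delta=\Delta_k(\Sigma)$ and $\Sh=\Sh_k(\Sigma)$ have order $d$. Below
$\epsilon>0$ is fixed and arbitrarily small.

(a) We have $\sum_jR(h_j+\epsilon)\le\log k-cd$ for some $c>0$ that
depends only on $\epsilon$ and $C$. Apply Theorem~\ref{thm:construct}
with parameters $h_j+\epsilon$ and accuracy $\min(c,\epsilon)$. The
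resulting kernel is feasible for both relaxations and has cost at most
$\Delta+O(\epsilon d)$.

The lower bound on $\PW_k$ is Theorem~\ref{thm:lower}. Now let $K$ be a
$k$-cut kernel and let
$E=\{x:\sum_j\sigma_j^2D(h_j)x_j^2\ge(1-\epsilon)\Delta\}$. By
Chebyshev's inequality $\gamma(E)\to1$. By (\ref{eqn:mass}) the mass $M$
of $K$ on $E\times E$ is at least $\gamma(E)^2$. So we can apply
(\ref{eqn:gausslower}) to $K1_{E\times E}/M$ with $\kappa=k/\gamma(E)$.
This gives
$$\cost(K)\ge M\bigl((1-\epsilon)\Delta+\lambda\log\gamma(E)\bigr)
\ge(1-\epsilon-o(1))\Delta.$$

(b) Round the variances up to multiples of $\epsilon$ and group the
coordinates with equal rounded variance. Groups with fewer than
$\epsilon^2d$ coordinates have total variance $O(\epsilon d)$, and we
give them rate $0$. We quantize each other group separately, at the
average of its water-filling rates lowered by $\epsilon$ (or at rate $0$
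if this is negative). The two facts above give $\KM_k=(1+o(1))\Sh$. The
same argument gives $\KM_{k'}=(1+o(1))\Sh$ for
$k'=\lceil\epsilon k\rceil$.

Take a quantizer with $k'$ cells. Split each cell of mass $m$ into
$\lceil(k-k')m\rceil$ parts, by letting $p(x)$ be uniform on these
parts. There are at most $k$ parts. Each has mass at most $1/(k-k')$ and
the same variance as its cell. So $\OPT_k\le\frac k{k-k'}\KM_{k'}$.

For the lower bound on $\OPT_k$ we use orthonormal coordinates in which
$\Sigma$ is diagonal. Let
$f(x)=\sum_j\min(\tau,\sigma_j^2)\,x_j^2/\sigma_j^2$ and
$E=\{f\ge(1-\epsilon)\Sh\}$, so $\mu(E)\to1$. For every $c\in\reals^d$,
$$\int\exp\Bigl(\frac{f(x)-\|x-c\|^2}{2\tau}\Bigr)d\mu(x)\le\frac1k.$$
Indeed a coordinate with $\sigma_j^2\ge\tau$ contributes the factor
$\sqrt\tau/\sigma_j$, and any other coordinate contributes
$\exp(c_j^2(\sigma_j^2-\tau)/(2\tau^2))\le1$. Given a $k$-partition
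kernel, let $m_r$ be the mass of the measure $p_r1_E\,\mu$, and let
$v_r$ be its variance after normalization. With $c$ equal to its
centroid, Jensen's inequality gives
$v_r\ge(1-\epsilon)\Sh+2\tau\log(km_r)$ whenever $m_r>0$. Since
$t\log t\ge-1/e$,
\[
\cost(K)\ge k\sum_rm_r^2v_r\ge(1-\epsilon)\,\mu(E)^2\,\Sh-2\tau/e.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:gauss}
For every positive definite $\Sigma$ and $k\ge2$ we have
$\Sh_k(\Sigma)\le\frac\pi e\Delta_k(\Sigma)$. So in the setting of
Theorem~\ref{thm:gauss} both integrality gaps are at most $\pi/e+o(1)$.
The factor $e/\pi$ in Theorem~\ref{thm:entropy} cannot be replaced by a
larger absolute constant.
\end{corollary}
\begin{proof}
Fix $h$, and let $\Sigma=I_d$ and $k=\lceil e^{dR(h)}\rceil$. As
$d\to\infty$, Theorem~\ref{thm:gauss} gives $\PW_k/d\to D(h)$. The
Shannon lower bound divided by $d$ tends to $e^{-2R(h)}$. By
Theorem~\ref{thm:entropy}, $D(h)\ge\frac e\pi e^{-2R(h)}$ for every $h$.
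So for general $\Sigma$,
$$\Delta_k(\Sigma)\ge\frac e\pi\sum_j\sigma_j^2e^{-2R(h_j)}
\ge\frac e\pi\Sh_k(\Sigma).$$
The last claim follows from Proposition~\ref{prop:curve} by letting
$h\to0$.
\end{proof}

\subsection{General densities}

We now fix $d$ and let $k\to\infty$. Call a density $\rho$
\emph{regular} if it is continuous almost everywhere and
$\rho(x)\le c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$. Let
$$\alpha=1+\frac2d,\qquad\beta=\frac d{d+1},\qquad
Z(\rho)=\Bigl(\int\rho^\beta\Bigr)^{1+\alpha},$$
and note that $(1+\alpha)\beta=2$. As in the quantization theory of
\citet{Zador}, we work on small cubes where $\rho$ is nearly constant.
The density enters all of our bounds through the same factor $Z(\rho)$,
so it cancels in the gap.

\begin{proposition}
\label{prop:highlower}
If $\mu$ has a regular density $\rho$ then
$$\liminf_{k\to\infty}k^{2/d}\,\SDP_k(\mu)\ge\frac d{2\pi^2}Z(\rho),\qquad
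\liminf_{k\to\infty}k^{2/d}\,\OPT_k(\mu)\ge\frac d{2\pi e}Z(\rho).$$
\end{proposition}
\begin{proof}
Let $K$ be a $k$-cut kernel and let $U$ be a cube of volume $V$. Let
$\bar\phi$ be the average of $\phi$ over $U$ and let
$M=\|\bar\phi\|^2\ge1$. Apply (\ref{eqn:entropy}) to the uniform measure
on $U$ and the kernel $K/M$, with $\kappa=k/M$. This gives
\begin{equation}
\label{eqn:cube}
\frac12\iint_{U\times U}K(x,y)\|x-y\|^2\,dx\,dy\ge c\,k^{-2/d}\,V^{1+\alpha}M^\alpha
\end{equation}
with $c=d/(2\pi^2)$.

For a $k$-partition kernel, (\ref{eqn:cube}) holds with $c=d/(2\pi e)$.
To see this let $m_r$ be the average of $p_r$ over $U$, so
$M=k\sum_rm_r^2$. The density $p_r1_U/(m_rV)$ has entropy at least
$\log(m_rV)$. Gaussians maximize entropy for a given variance, so its
variance is at least $c\,(m_rV)^{2/d}$. The left side of
(\ref{eqn:cube}) is then at least $c\,kV^{1+\alpha}\sum_rm_r^{1+\alpha}$,
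and $\sum_rm_r^{1+\alpha}\ge(M/k)^\alpha$ by Jensen's inequality.

Now fix finitely many disjoint closed cubes $U_j$, with volumes $V_j$
and with $\rho\ge\rho_j>0$ on $U_j$. It suffices to consider sequences
of kernels whose cost tends to $0$. The cubes are a positive distance
apart, so $\langle\bar\phi_i,\bar\phi_j\rangle\to0$ for $i\ne j$. Let
$y=\sum_j\bar\phi_j/M_j$. Then
$$\Bigl(\sum_j\frac1{M_j}\Bigr)^2=\langle y,\nu\rangle^2\le\|y\|^2
=\sum_j\frac1{M_j}+o(1),$$
and so $\sum_j1/M_j\le1+o(1)$. By (\ref{eqn:cube}) and H\"older's
inequality,
$$k^{2/d}\cost(K)\ge c\sum_j\bigl(V_j\rho_j^\beta\bigr)^{1+\alpha}M_j^\alpha
\ge c\Bigl(\sum_jV_j\rho_j^\beta\Bigr)^{1+\alpha}\Bigl(\sum_j\frac1{M_j}\Bigr)^{-\alpha}.$$
Since $\rho^\beta$ is locally Riemann integrable, we can choose the
cubes so that $\sum_jV_j\rho_j^\beta$ is arbitrarily close to
$\int\rho^\beta$.
\end{proof}

For the upper bounds we repeat one solution at different scales.

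\begin{definition}
A \emph{pattern} with constant $c$ is a kernel $f$ on $\reals^d$ with
the following properties. For all $x$ we have $f(x,x)\le1$ and
$\int f(x,y)\,dy=1$. For some $\ell$ we have $f(x,y)=0$ whenever
$\|x-y\|>\ell$. The function $x\mapsto\frac12\int f(x,y)\|x-y\|^2dy$ is
periodic under a lattice and has mean $c$.
\end{definition}

For a lattice of covolume $1$, the indicator that $x$ and $y$ lie in the
same Voronoi cell is a pattern. We call it a \emph{lattice pattern}. Its
constant is the integral of $\|x\|^2$ over the cell of the origin.

\begin{proposition}
\label{prop:highupper}
Let $\mu$ have a regular density $\rho$. If there is a pattern with
constant $c$ then $\limsup_kk^{2/d}\,\SDP_k(\mu)\le cZ(\rho)$. For a
lattice pattern the same bound holds for $\OPT_k(\mu)$.
\end{proposition}
\begin{proof}
Write $f(x,y)=\langle\chi(x),\chi(y)\rangle$ and $I=\int\rho^\beta$. Fix
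a small $\epsilon>0$ and a large integer $N$. Tile $[-N,N)^d$ by cubes
$U_j$ of volume $V_j$, and choose $\rho_j>0$, so that $\rho\le\rho_j$ on
$U_j$ and $\sum_jV_j\rho_j^\beta\le(1+\epsilon)I$. Define $t_j$ by
$$t_j^d=\frac{(1-\epsilon)\,k\,\rho_j^\beta}{(1+\epsilon)I}.$$
We use an orthogonal copy of the Hilbert space for each $j$, and let
$\phi(x)=\sqrt k\,\chi(t_jx)$ for $x\in U_j$. Let $E_j$ be the
$\ell$-neighborhood of $t_jU_j$, and let the $j$-th component of $\nu$
be $k^{-1/2}\int_{E_j}\chi(y)\,dy$. Then $\langle\phi(x),\nu\rangle=1$
on $U_j$. These components contribute at most
$\sum_j\vol(E_j)/k\le1-\epsilon+o(1)$ to $\|\nu\|^2$. The cost on these
cubes is at most
$$(c+o(1))\sum_jk\rho_j^2V_j\,t_j^{-d-2}
\le(c+o(1))(1+O(\epsilon))\,k^{-2/d}Z(\rho).$$

We partition the rest of the space. Let $N_k=\lceil k^{1/(2d)}\rceil$.
For each unit grid cube $U$ in $[-N_k,N_k)^d\setminus[-N,N)^d$, let
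$\rho_U$ be the supremum of $c_1e^{-c_2\|x\|}$ on $U$. Cut $U$ into
$\lceil(k\rho_U^\beta)^{1/d}\rceil^d$ equal subcubes. Let $\eta$ be the
sum of $\rho_U^\beta$ over all unit grid cubes outside $[-N,N)^d$. There
are $O(\sqrt k+\eta k)$ subcubes and their total cost is
$O(\eta k^{-2/d})$, with constants that depend only on $d$. The
complement of $[-N_k,N_k)^d$ forms one more set, whose cost is
$o(k^{-2/d})$ by the exponential decay.

On each of these sets we let $\phi$ be $\sqrt k$ times a new orthogonal
unit vector, which adds $1/k$ to $\|\nu\|^2$. Since $\eta\to0$ as
$N\to\infty$, we can choose $N$ so that for large $k$ we have
$\|\nu\|\le1$ and the added cost is at most $\epsilon k^{-2/d}$. Letting
$\epsilon\to0$ proves the first claim. For a lattice pattern at most
$\vol(E_j)$ cells meet $t_jU_j$. The same count then shows that the
kernel comes from a partition into at most $k$ sets.
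\end{proof}

The Gaussian construction gives patterns that match
Proposition~\ref{prop:highlower} in high dimension.

\begin{proposition}
\label{prop:pattern}
Let $c_d^*$ be the infimum of the constants of patterns on $\reals^d$.
Then $\limsup_{d\to\infty}c_d^*/d\le1/(2\pi^2)$.
\end{proposition}
\begin{proof}
Fix $h$ and $\epsilon$, and let $K$ be given by
Theorem~\ref{thm:construct} with all $h_j=h$. Let
$E=\{x:(1-\epsilon)d\le\|x\|^2\le2d\}$, and let $w$ be the density of
$\gamma$ multiplied by $1_E$. By (\ref{eqn:mass}) the mass $M\le1$ of
$K$ on $E\times E$ tends to $1$. Average over translations to get
$$f_0(x,y)=\frac1M\int K(x-t,y-t)\,w(x-t)\,w(y-t)\,dt.$$
This is a translation invariant kernel with bounded range and
$\int f_0(x,y)\,dy=1$. It satisfies
$\frac12\int f_0(x,y)\|x-y\|^2dy\le(D(h)+\epsilon)d/M$. Since
$\int w^2\le\sup w$, its diagonal is at most
$$\kappa=e^{(R(h)+\epsilon)d}\,(2\pi e^{1-\epsilon})^{-d/2}/M.$$
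So $f(x,y)=f_0(\kappa^{-1/d}x,\kappa^{-1/d}y)/\kappa$ is a pattern with
constant at most $\kappa^{2/d}(D(h)+\epsilon)d/M$. Letting $d\to\infty$
and then $\epsilon\to0$ gives
$$\limsup_{d\to\infty}\frac{c_d^*}d\le\frac{D(h)e^{2R(h)}}{2\pi e}.$$
Now let $h\to0$ and use Proposition~\ref{prop:curve}.
\end{proof}

Let $dG_d$ be the infimum of the constants of lattice patterns on
$\reals^d$. So $G_d$ is the best normalized second moment of a lattice
quantizer. A theorem of Poltyrev, published in \citet{ZF}, states that
$G_d\to1/(2\pi e)$ as $d\to\infty$. We can now prove our main result.

\begin{theorem}
\label{thm:main}
For every $d$ and every measure $\mu$ on $\reals^d$ with a regular
density,
$$\frac d{2\pi e\,c_d^*}\ \le\ \liminf_{k\to\infty}\frac{\OPT_k(\mu)}{\SDP_k(\mu)}
\ \le\ \limsup_{k\to\infty}\frac{\OPT_k(\mu)}{\SDP_k(\mu)}\ \le\ 2\pi^2G_d.$$
The two outer bounds do not depend on $\mu$, and both converge to
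$\pi/e$ as $d\to\infty$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:highlower} and~\ref{prop:highupper}, every
limit point of $k^{2/d}\,\SDP_k/Z(\rho)$ lies in $[d/(2\pi^2),c_d^*]$,
and every limit point of $k^{2/d}\,\OPT_k/Z(\rho)$ lies in
$[d/(2\pi e),dG_d]$. Dividing gives the inequalities. The first interval
also shows that $c_d^*\ge d/(2\pi^2)$, so $c_d^*/d\to1/(2\pi^2)$ by
Proposition~\ref{prop:pattern}. Together with $G_d\to1/(2\pi e)$ this
shows that both bounds tend to $\pi/e$.
\end{proof}

By Proposition~\ref{prop:sample}, the ratio in Theorem~\ref{thm:main}
is, for large $k$, the almost sure limit of the integrality gap of
(\ref{eqn:fj}) on samples from $\mu$. In the plane the hexagonal lattice
gives $G_2\le5/(36\sqrt3)$. So for every finite mixture of
non-degenerate planar Gaussians, whatever their overlap, this limit is
below $1.583$ for all sufficiently large $k$.

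\end{document}
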